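# Streaming Robust Principal Component Analysis with Missing Entries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study robust principal component analysis (PCA) with the absolute deviation loss on arbitrary streams in which each entry is observed with probability $q$. For fixed rank, the minimax regret over the standard convex relaxation is $\sqrt T$ when $q\ge 1/2$ and $T^{1-q/(2(1-q))}$ when $q<1/2$, up to factors polylogarithmic in $T$. The upper bound is independent of the dimension $d$ and is attained in polynomial time. The lower bound needs only polylogarithmic dimension. The same exponents hold for exact rank-$k$ predictions, with an extra factor of at most $\sqrt d$ in the upper bound.

## 1. Introduction

Principal component analysis fits a low-dimensional subspace to data. Two common obstacles are missing entries and gross outliers, and each has a standard remedy. Missing entries are handled by reweighting the observed ones. Outliers are handled by minimizing the sum of distances to the subspace instead of the sum of squared distances (Lerman et al., 2015).

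Marinov et al. (2018) analyze both remedies on arbitrary bounded streams. They prove $O(\sqrt T)$ regret for the squared loss with missing entries, and $\sqrt{kT}$ regret for the absolute loss with complete data. These arguments do not combine. Reweighting works because each term of a quadratic form involves at most two entries, whereas a distance depends on all $d$ entries jointly. Measuring the residual on the observed entries changes the objective. Using only the complete vectors gives regret $q^{-d/2}\sqrt{kT}$.

In this paper, we determine the cost of having both defects at once. Our first contribution is a polynomial-time algorithm whose regret, for fixed $k$ and $q$, is $\tilde O(T^{1-\gamma})$ in every dimension, where
$$\gamma=\min\Big\{\frac12,\ \frac{q}{2(1-q)}\Big\}.$$
It needs no incoherence condition and no model for the inliers or outliers. Our second contribution is a matching lower bound. Thus robust PCA keeps the $\sqrt T$ rate exactly until half of the entries are missing. We also show that exponential dependence on $k$ is necessary, and that the Huber loss admits no dimension-free polynomial rate even for $k=1$.

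There is no such transition for the squared loss, whose sample complexity is $\Theta(k/(q\epsilon)^2)$ (Gonen et al., 2016). Outliers and missing entries have been treated together for incoherent low-rank matrices (Chen et al., 2011), for means (Hu & Reingold, 2020), and for the geometric median, using gradient steps on the observed coordinates (Guillot et al., 2026). Polynomial losses can be debiased one monomial at a time (see *Learning with Erasures*, 2027), and Genans & Scornet (2026) reduce gradient bias by erasing further entries and extrapolating. Bullins et al. (2016) prove impossibility results for absolute-loss regression from few attributes. As far as we know, no sublinear regret bound with polynomial dependence on $d$ was available for our problem.

Our closest technical precedent is lossy population recovery, where the probability of one binary string is estimated from partly erased samples (Dvir et al., 2012; Moitra & Saks, 2013). Polyanskiy et al. (2017) found the exponent $\gamma$ for that problem; see also De et al. (2017). We borrow that literature's signed weights, its use of analytic continuation, and the form of its hard distributions. The new difficulty is to replace one point by a subspace. Directly integrating a point estimator over a $k$-dimensional subspace at resolution $\epsilon$ loses a factor $\epsilon^{-k}$, which destroys the rate. We remove this loss by requiring $O(k)$ suitably chosen coordinates to be observed.

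Section 2 states the main theorem. Section 3 constructs the gradient estimator, Section 4 derives the algorithms, and Section 5 gives the lower bounds. Section 6 discusses what remains open. All proofs are in the Appendix.

## 2. Notation and Preliminaries

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Euclidean, Frobenius and spectral norms, and $x_S$ for the restriction of $x$ to $S\subseteq[d]$. Logarithms are natural, $1\le k<d$, and $T\ge3$. The set of rank-$k$ orthogonal projections is $\mathcal P_k$. Its convex hull is
$$\mathcal C=\{P=P^\top:\ 0\preceq P\preceq I,\ \operatorname{Tr}P=k\},$$
and $\Pi_F$ is the Frobenius projection onto $\mathcal C$. For real or complex matrices we also use the norm
$$\|X\|_\circ=\max\{\|X\|_F,\ |\operatorname{Tr}X|/(2\sqrt k)\}.$$

**Online Setting.** Vectors $x_1,\dots,x_T$ in the unit ball are fixed in advance. In round $t$ the learner, who knows $q$ and $T$, predicts $P^{(t)}\in\mathcal K$ and incurs the loss $\ell(P^{(t)};x_t)$, where
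$$\ell(P;x)=\|x-Px\|.$$
It then observes only $\Omega_t$ and $(x_t)_{\Omega_t}$. The set $\Omega_t$ contains each coordinate independently with probability $q\in(0,1]$. The minimax regret against a comparator set $\mathcal K'$ is
$$R(\mathcal K,\mathcal K')=\inf_{\text{learner}}\ \sup_{x_1,\dots,x_T}\Big\{\mathbb E\sum_{t}\ell(P^{(t)};x_t)-\min_{P\in\mathcal K'}\sum_t\ell(P;x_t)\Big\}.$$
The convex problem is $R(\mathcal C,\mathcal C)$ and the exact problem is $R(\mathcal P_k,\mathcal P_k)$. Theorem 6.1 of Marinov et al. (2018) bounds $R(\mathcal C,\mathcal P_k)$, which is no larger than either, when $q=1$.

**Theorem 2.1** (Minimax regret). Fix $k$ and $q\in(0,1)$. There are $c,C>0$, depending only on $k$ and $q$, such that for all sufficiently large $T$ and all $d\ge k+1+\lceil2\log^3T\rceil$,
$$c\,\frac{T^{1-\gamma}}{\log^6T}\le R(\mathcal C,\mathcal C)\le C\,T^{1-\gamma}\log^{k+4}T,$$
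$$c\,\frac{T^{1-\gamma}}{\log^6T}\le R(\mathcal P_k,\mathcal P_k)\le C\,d^\gamma\,T^{1-\gamma}\log^{k+5}T.$$

This follows from Theorems 4.1, 4.2, 5.1 and 5.2.

## 3. Estimating Gradients with Missing Entries

Fix $P\in\mathcal C$ and $x$ with $\|x\|\le1$, and put $A=I-P$. We estimate the smoothed negative gradient
$$\Gamma=\sqrt{\frac2\pi}\int_{1/\sqrt T}^{\sqrt T}Axx^\top e^{-\sigma^2\|Ax\|^2/2}\,d\sigma. \tag{1}$$

**Lemma 3.1.** For every $P'\in\mathcal C$,
$$\ell(P;x)-\ell(P';x)\le\langle\Gamma,P'-P\rangle+2/\sqrt T.$$
If $P\in\mathcal P_k$, then also $|\operatorname{Tr}\Gamma-\ell(P;x)|\le2/\sqrt T$.

**Pivot coordinates.** Let $N=(I-A^2)^{1/2}$, with columns $u_1,\dots,u_d$. Then $\operatorname{Tr}N^2=\operatorname{Tr}(2P-P^2)\le2k$. For $S\subseteq[d]$ define
$$G_S=A^2+\sum_{j\in S}u_ju_j^\top\preceq I.$$
For a random $S$ this matrix may be singular. Forcing a few coordinates into $S$ prevents this in a strong sense.

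**Lemma 3.2.** From $P$ one can compute, in $O(d^3)$ operations, a set $B$ with $|B|\le6k$ and $G_B\succ0$ that has the following property. If $S$ contains $B$, and contains each other coordinate independently with probability $p\in(0,1]$, then
$$\mathbb E\,\det(G_S)^{-1}\le(2/p-1)^{2k}.$$

We find $B$ by a determinant local search of the kind used in optimal design (Madan et al., 2019).

**A product representation.** We separate the coordinates in (1) by a Gaussian integral, the Hubbard–Stratonovich transformation. Fix $\sigma>0$. For $g\in\mathbb R^d$ put
$$y=Ng,\qquad r=\sigma x-y,\qquad f_j=e^{-r_j^2/2},\qquad \mu(dg)=(2\pi)^{-d/2}e^{-\|Ag\|^2/2}\,dg.$$
For $S\supseteq B$, completing the square gives
$$\|Ag\|^2+\|r_S\|^2=(g-g_S)^\top G_S(g-g_S)+h_S,$$
where $g_S$ and $h_S\ge0$ depend on $x$ only through $x_S$. Hence
$$\prod_{j\in S}f_j\;\mu(dg)=Z_S\,\mathcal N(g_S,G_S^{-1})(dg),\qquad Z_S=\det(G_S)^{-1/2}e^{-h_S/2}. \tag{2}$$

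For $J\subseteq[d]$ and $z\in\mathbb C$, define
$$F_J(z)=\prod_{j\in B\cup J}f_j\prod_{j\notin B\cup J}\big(f_j+z(1-f_j)\big),$$
$$X(z)_{il}=r_ix_lF_{\{i,l\}}(z)+y_ix_lF_{\{l\}}(z),\qquad H_\sigma(z)=A\int X(z)\,\mu(dg). \tag{3}$$
The integral converges because $G_B\succ0$, and $H_\sigma$ is a matrix polynomial in $z$. Since $G_{[d]}=I$ and $h_{[d]}=\sigma^2\|Ax\|^2$, we have
$$H_\sigma(0)=\sigma Axx^\top e^{-\sigma^2\|Ax\|^2/2}. \tag{4}$$

**The estimator.** Choose $p\in(0,q]$, put $\theta=1-p/q$, and let $w\in\mathbb C$ satisfy $|w|\le\theta$. Given $\Omega$ and $x_\Omega$, compute $\widehat H_\sigma(w)$ as follows.

1. If $B\not\subseteq\Omega$, return $0$.
2. Form $S$ from $B$ by adding each element of $\Omega\setminus B$ independently with probability $p/q$. Draw $g\sim\mathcal N(g_S,G_S^{-1})$.
3. For $|J|\le2$, set
$$W_J=\mathbf 1[J\subseteq S]\;p^{-|J\setminus B|}\prod_{j\in\Omega\setminus(B\cup J)}\frac{f_j+w(1-f_j)}{f_j+\theta(1-f_j)}.$$
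4. Let $\widehat X$ be the matrix $X$ in (3) with $W_J$ in place of $F_J(z)$. Return $q^{-|B|}Z_SA\widehat X$.

This uses only observed entries and takes $O(d^3)$ operations.

**Lemma 3.3.** Let $V=\sqrt{8k}\,q^{-3k}p^{-2}(2/p-1)^k$. Then
$$\mathbb E\widehat H_\sigma(w)=H_\sigma(1-q+qw),\qquad \mathbb E\|\widehat H_\sigma(w)\|_\circ^2\le V^2.$$
Moreover, $\|H_\sigma(z)\|_\circ\le V$ whenever $|z|\le1-p$.

The bound depends on neither the dimension nor the resolution $\sigma$. We can therefore estimate $H_\sigma$ inside the disc with center $1-q$ and radius $q$. The point we need, $z=0$, is inside this disc exactly when $q>1/2$.

**Reaching the origin.** Let $n\in[1,T]$ be a parameter. We choose $p$, $w$ and a weight $\kappa$ as follows.

If $q>1/2$, take $p=2q-1$, $w=-(1-q)/q$ and $\kappa=1$. Put $M=V\log T$.

If $q\le1/2$, we use a continuation formula of Carleman type. Take $p=q/\log T$ and
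$$\beta=\frac{1-q}{q-p}>1,\qquad z(\zeta)=(1-p)\frac{\zeta-1}{\zeta+1},\qquad K(\zeta)=\frac{2n^{(\zeta-1)/(2\beta)}}{\zeta^2-1}.$$
Draw $s$ from the Cauchy density $\varphi(s)=\frac{\beta-1}{\pi((\beta-1)^2+s^2)}$, and set
$$\zeta=\beta+\mathrm is,\qquad w=\frac{z(\zeta)-1+q}{q},\qquad \kappa=\frac{K(\zeta)}{2\pi\varphi(s)}.$$
Put $M=2V\log^2T$.

In both cases, draw $\log\sigma$ uniformly from $[-\frac12\log T,\frac12\log T]$ and return
$$\widehat\Gamma=\sqrt{2/\pi}\,(\log T)\operatorname{Re}\big(\kappa\widehat H_\sigma(w)\big).$$

**Lemma 3.4.** These choices satisfy $|w|=\theta$, and
$$\|\mathbb E\widehat\Gamma-\Gamma\|_\circ\le Mn^{-\gamma},\qquad \big(\mathbb E\|\widehat\Gamma\|_\circ^2\big)^{1/2}\le Mn^{1/2-\gamma}.$$

## 4. Robust Streaming PCA with Missing Entries

**Online Setting.** We use this estimator in the matrix gradient descent (MGD) scheme of Marinov et al. (2018). Start from $P^{(1)}=(k/d)I$. In round $t$, compute $\widehat\Gamma_t$ at $P^{(t)}$ with $n=T$, and update
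$$P^{(t+1)}=\Pi_F\big(P^{(t)}+\eta\widehat\Gamma_t\big). \tag{5}$$

**Theorem 4.1** (MGD regret). With $\eta=\sqrt k/(MT^{1-\gamma})$, the update (5) takes $O(d^3)$ operations per round and satisfies, for every sequence in the unit ball,
$$\mathbb E\sum_t\ell(P^{(t)};x_t)-\min_{P\in\mathcal C}\sum_t\ell(P;x_t)\le4\sqrt k\,M\,T^{1-\gamma}.$$

For fixed $k$ and $q$, the bound is $O(\sqrt T\log T)$ when $q>1/2$, and $O(T^{1-\gamma}\log^{k+4}T)$ otherwise. For $q\ge3/4$ it is $O(k\,q^{-O(k)}\sqrt T\log T)$ with absolute constants.

The iterates need not be projections. However, the trace of $\widehat\Gamma$ estimates the loss of any projection, so we can also run exponential weights over subspaces. That learner is not computationally efficient.

**Theorem 4.2** (Regret with exact rank). For an absolute constant $C$,
$$R(\mathcal P_k,\mathcal P_k)\le C\,kM\sqrt{\log T}\;d^\gamma\,T^{1-\gamma}.$$

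**Stochastic Setting.** Suppose the $x_t$ are i.i.d. Let $\mathcal L(P)=\mathbb E\,\ell(P;x)$, and let $\bar P$ be the average of the iterates in (5). Then $\bar P$ approximately solves the complete-data program of Lerman et al. (2015). Under a simple version of their permeance condition, it also recovers the inlier subspace.

**Corollary 4.3** (Subspace recovery). We have $\mathbb E\mathcal L(\bar P)-\min_{\mathcal C}\mathcal L\le4\sqrt kMT^{-\gamma}$.

Suppose further that $x$ lies in the range $U$ of some $P^*\in\mathcal P_k$ with probability at least $1-\alpha$, and that $\mathbb E\big[|\langle v,x\rangle|\mathbf 1[x\in U]\big]\ge\nu$ for all unit $v\in U$. If $\Delta=\nu/\sqrt{k+1}-\alpha>0$, then the projection $\widehat P$ onto the top $k$ eigenvectors of $\bar P$ satisfies
$$\mathbb E\|\widehat P-P^*\|_F\le8\sqrt kMT^{-\gamma}/\Delta.$$

## 5. Lower Bounds

The bounds in this section hold for all learners, regardless of time or memory, and already for i.i.d. data.

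**Theorem 5.1** (More than half of the entries missing). Fix $k$ and $q<1/2$. For sufficiently large $T$ and $d\ge k+1+\lceil2\log^3T\rceil$, both $R(\mathcal C,\mathcal C)$ and $R(\mathcal P_k,\mathcal P_k)$ are at least $cT^{1-\gamma}/\log^6T$, where $c=c(k,q)>0$.

Since polylogarithmic dimension suffices, allowing a factor polynomial in $d$ cannot improve the exponent in Theorem 4.1 or 4.2.

The next two results use distributions that agree on every proper subset of their coordinates, in the spirit of Bullins et al. (2016).

**Theorem 5.2** (Dependence on the rank). For all $k<d$, $q$ and $T$,
$$R(\mathcal C,\mathcal P_k)\ge\frac{\min\{T,\ q^{-k/2}\sqrt T\}}{128k^3}.$$

For $q\ge3/4$ and $T\ge q^{-k}$, the regret is therefore $q^{-\Theta(k)}\sqrt T$ in the convex problem, up to factors polynomial in $k$ and $\log T$.

A common substitute for the distance $a$ is the Huber loss $\phi_\tau(a)$. It equals $a^2/2$ for $a\le\tau$ and $\tau a-\tau^2/2$ otherwise. With missing entries, this smoother loss is much harder to learn.

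**Theorem 5.3** (Huber loss). Let $k=1$, $q<1$ and $0<\tau\le1/2$. Let $m$ be the least even integer with $m\ge4$ and $q^m\le1/(2T)$. If $d>m$, then for the loss $\phi_\tau(\|x-Px\|)$,
$$R(\mathcal C,\mathcal C)\ge\frac{\tau^4\,T}{1024\,m^6}.$$

For fixed $q$ and $\tau$ this is $\Omega(T/\log^6T)$, however small the fraction of missing entries.

## 6. Discussion

We have determined the regret exponent of robust PCA with missing entries for every fixed rank and observation probability. Three questions remain. First, the factor $d^\gamma$ in Theorem 4.2 comes from a net, and we do not know whether it is needed. Second, for the mixed regret $R(\mathcal C,\mathcal P_k)$ our upper bound holds for all $q$, but we match it only for $q\ge1/2$. Below that threshold, predicting from the larger set may improve the exponent. Third, the update (5) stores a $d\times d$ matrix. Buzaglo et al. (2026) show that linear memory suffices for the squared loss with complete data, and it would be useful to have such an algorithm here.

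## A. Proofs for Section 3

**Proof of Lemma 3.1.** Let $a=\|Ax\|\le1$. If $a=0$, then $\Gamma=0$ and both claims hold. Otherwise $\Gamma=(c/a)Axx^\top$, where
$$c=\Pr\big(a/\sqrt T\le|\xi|\le a\sqrt T\big),\qquad \xi\sim\mathcal N(0,1).$$
The density of $|\xi|$ is at most one, and $\mathbb E|\xi|\le1$. Hence $1-c\le a/\sqrt T+1/(a\sqrt T)$, and $a(1-c)\le2/\sqrt T$. Now
$$\langle\Gamma,P'-P\rangle=\frac ca\big\langle Ax,\ Ax-(I-P')x\big\rangle\ge ca-\ell(P';x),$$
which gives the first claim. If $A^2=A$, then $\operatorname{Tr}\Gamma=ca$, which gives the second. ∎

**Proof of Lemma 3.2.** When $G_S\succ0$, write $a_j(S)=u_j^\top G_S^{-1}u_j$. Since $G_S^{-1}\succeq I$,
$$\sum_{j\in S}a_j(S)=\operatorname{Tr}(I-A^2G_S^{-1})\le\operatorname{Tr}(I-A^2)\le2k. \tag{6}$$

Start with $B=[d]$. As long as possible, remove an index $j\in B$ with $a_j(B)\le1/3$, or add an index $j\notin B$ with $a_j(B)>1$. A removal multiplies $\det G_B$ by $1-a_j(B)\ge2/3$, and an addition multiplies it by $1+a_j(B)>2$. So $G_B$ stays positive definite, and every move multiplies $3^{-|B|/2}\det G_B$ by at least $2/\sqrt3$.

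This quantity starts at $3^{-d/2}$ and never exceeds one, so there are at most $4d$ moves. Each takes $O(d^2)$ operations by a rank-one update of $NG_B^{-1}N$. At termination, (6) gives $|B|\le6k$, and $a_j(B)\le1$ for every $j\notin B$.

Put $p'=p/(2-p)$. For any $G\succeq G_B$ and $j\notin B$, the number $a=u_j^\top G^{-1}u_j$ is at most one. Therefore
$$\frac{1-p}{\det G}+\frac{p}{\det(G+u_ju_j^\top)}=\frac{1+(1-p)a}{(1+a)\det G}\le\frac1{(1+p'a)\det G}=\frac1{\det(G+p'u_ju_j^\top)},$$
where the inequality follows from $p'(1+(1-p)a)\le p$.

Apply this conditionally to each $j\notin B$ in turn, replacing $\mathbf 1[j\in S]$ by $p'$. If $\lambda_i\in[0,1]$ are the eigenvalues of $N^2$, we obtain
$$\mathbb E\det(G_S)^{-1}\le\det(A^2+p'N^2)^{-1}=\prod_i(1-\lambda_i+p'\lambda_i)^{-1}\le\prod_i(p')^{-\lambda_i}\le(p')^{-2k}.$$
The second inequality is the weighted AM–GM inequality. ∎

**Proof of Lemma 3.3.** Condition on $B\subseteq\Omega$, an event of probability $q^{|B|}$. Each $j\notin B$ then belongs to $S$ independently with probability $p$.

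*Mean.* By (2), for fixed $\Omega$ and $S$,
$$\mathbb E_g[Z_S\widehat X]=\int\widehat X\prod_{j\in S}f_j\;\mu(dg).$$
For fixed $g$, the expectation of $W_J\prod_{j\in S}f_j$ over $\Omega$ and $S$ factors across coordinates. A coordinate in $B$ contributes $f_j$. A coordinate in $J\setminus B$ contributes $p\cdot f_j/p=f_j$. Every other coordinate contributes
$$1-q+q\big(\theta+(1-\theta)f_j\big)\frac{f_j+w(1-f_j)}{f_j+\theta(1-f_j)}=f_j+(1-q+qw)(1-f_j).$$
The product is $F_J(1-q+qw)$. The factor $q^{-|B|}$ cancels the probability of the conditioning event, which proves the formula for the mean.

*Second moment.* Since $|w|\le\theta$, we have $|W_J|\le p^{-|J|}\mathbf 1[J\subseteq S]$. Thus $\widehat X=Y+yb^\top$, where
$$|Y_{il}|\le p^{-2}|r_i||x_l|\mathbf 1[i\in S],\qquad\|b\|\le p^{-1}.$$
Both $\|Y\|_F$ and $|\operatorname{Tr}Y|$ are at most $p^{-2}\|r_S\|$. Also $|\operatorname{Tr}(AY)|\le|\operatorname{Tr}Y|+\sqrt k\|Y\|_F$, because $\|P\|_F\le\sqrt k$. It follows that
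$$\|A\widehat X\|_\circ^2\le2p^{-4}\big(\|r_S\|^2+\|Ay\|^2\big).$$

The matrices $A$ and $N$ commute, so $\|Ay\|=\|NAg\|\le\|Ag\|$. At the mean $g=g_S$, the expression in parentheses is therefore at most $h_S$. Averaging over $g$ adds
$$\sum_{j\in S}a_j(S)+\operatorname{Tr}(NAG_S^{-1}AN)\le4k.$$
Here we used (6), together with $AG_S^{-1}A\preceq I$, which follows from $A^2\preceq G_S$.

Since $e^{-h}(h+4k)\le4k$ for $h\ge0$, Lemma 3.2 gives
$$\mathbb E\|\widehat H_\sigma(w)\|_\circ^2\le8k\,q^{-|B|}p^{-4}\,\mathbb E\big[\det(G_S)^{-1}\mid B\subseteq\Omega\big]\le V^2.$$

*Bound on $H_\sigma$.* The polynomial $H_\sigma$ does not depend on $q$. Apply the first two claims with $q=1$, the same $p$, and $w=z$. Jensen's inequality gives $\|H_\sigma(z)\|_\circ\le V$. ∎

**Proof of Lemma 3.4.** By (1) and (4),
$$\Gamma=\sqrt{2/\pi}\,(\log T)\,\mathbb E_\sigma H_\sigma(0).$$
If $q>1/2$, then $w=-\theta$ and $1-q+qw=0$. Lemma 3.3 gives the result, with zero bias.

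Let $q\le1/2$. Since $\beta+1=(1-p)/(q-p)$,
$$z(\zeta)-(1-q)=(q-p)\frac{\zeta-2\beta-1}{\zeta+1}.$$
The fraction has modulus one when $\operatorname{Re}\zeta=\beta$, so $|w|=\theta$.

On the strip $0\le\operatorname{Re}\zeta\le\beta$ we have $|z(\zeta)|\le1-p$, and hence $\|H_\sigma(z(\zeta))\|_\circ\le V$. On this strip, $K$ decays quadratically and has a single pole, at $\zeta=1$, with residue one. Since $z(1)=0$, the residue theorem gives
$$H_\sigma(0)=\frac1{2\pi}\int_{\mathbb R}K(\beta+\mathrm is)H_\sigma(z(\beta+\mathrm is))\,ds-\frac1{2\pi}\int_{\mathbb R}K(\mathrm is)H_\sigma(z(\mathrm is))\,ds.$$
By Lemma 3.3, the first term is $\mathbb E[\kappa\widehat H_\sigma(w)\mid\sigma]$. The second has norm at most $Vn^{-1/(2\beta)}$, because $|K(\mathrm is)|=2n^{-1/(2\beta)}/(1+s^2)$.

Next, $|\zeta^2-1|\ge|\zeta-1|^2$ on the strip, and $\beta-1\ge p/q=1/\log T$. Hence
$$|\kappa|\le\frac{n^{1/2-1/(2\beta)}}{\beta-1}\le n^{1/2-1/(2\beta)}\log T.$$
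Finally, $1/(2\beta)\ge\gamma-p$ and $n^p\le e^q\le2$, so $n^{-1/(2\beta)}\le2n^{-\gamma}$. Taking real parts does not increase $\|\cdot\|_\circ$, and both bounds follow. ∎

## B. Proofs for Section 4

**Proof of Theorem 4.1.** Fix $P\in\mathcal C$. We have $\|P-P^{(1)}\|_F^2\le k$ and $\|P-P^{(t)}\|_F^2\le2k$. Since $\Pi_F$ is nonexpansive, expanding $\|P^{(t)}+\eta\widehat\Gamma_t-P\|_F^2$ and telescoping gives
$$\sum_t\langle\widehat\Gamma_t,P-P^{(t)}\rangle\le\frac k{2\eta}+\frac\eta2\sum_t\|\widehat\Gamma_t\|_F^2.$$
By Lemma 3.4, the right side has expectation at most $\sqrt kMT^{1-\gamma}$.

Conditioning on the past, the same lemma shows that replacing each $\widehat\Gamma_t$ by $\Gamma_t$ changes the expected left side by at most $\sqrt{2k}MT^{1-\gamma}$. By Lemma 3.1, the regret is at most
$$(1+\sqrt2)\sqrt kMT^{1-\gamma}+2\sqrt T\le4\sqrt kMT^{1-\gamma}.$$
The projection requires one eigendecomposition, of the symmetric part of its argument. ∎

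**Proof of Theorem 4.2.** If $T<d$, the trivial bound $T$ suffices. Otherwise take $n=T/d$.

By the volume argument, the $d\times k$ matrices with orthonormal columns have a spectral-norm $1/(2T)$-net of size at most $(6T)^{dk}$. The corresponding projections form a $1/T$-net $\mathcal E$ of $\mathcal P_k$. Restricting the comparator to $\mathcal E$ costs at most one in total loss.

In each round, compute $\operatorname{Tr}\widehat\Gamma$ at every $P\in\mathcal E$. By Lemmas 3.1 and 3.4, this estimates $\ell(P;x_t)$ with bias at most $b$ and second moment at most $G^2$, where
$$b=2\sqrt kMn^{-\gamma}+2/\sqrt T,\qquad G=2\sqrt kMn^{1/2-\gamma}.$$
Clip the estimate to $[-1/\eta,1/\eta]$ and call the result $\tilde\ell_t(P)$. Clipping changes its mean by at most $\eta G^2$.

Draw $P^{(t)}$ from $\pi_t\propto\exp(-\eta\sum_{s<t}\tilde\ell_s)$. The usual potential argument, using $e^{-a}\le1-a+a^2$ for $a\ge-1$, gives for every $P\in\mathcal E$
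$$\sum_t\big(\langle\pi_t,\tilde\ell_t\rangle-\tilde\ell_t(P)\big)\le\frac{\log|\mathcal E|}{\eta}+\eta\sum_t\langle\pi_t,\tilde\ell_t^{\,2}\rangle.$$
The expected regret is therefore at most $1+2Tb+\eta^{-1}dk\log(6T)+3\eta TG^2$. Optimizing $\eta$ proves the claim. ∎

**Proof of Corollary 4.3.** Apply Theorem 4.1 conditionally on the data. The first claim follows because $x_t$ is independent of $P^{(t)}$ and $\mathcal L$ is convex.

For the second, take $P\in\mathcal C$, and write $P$ and $A=I-P$ in blocks with respect to $U\oplus U^\perp$. Since $\operatorname{Tr}P=k$,
$$\|P_{22}\|_F\le\operatorname{Tr}P_{22}=\operatorname{Tr}A_{11}\le\sqrt k\|A_{11}\|_F.$$
Thus
$$\|P-P^*\|_F^2\le(k+1)\|A_{11}\|_F^2+2\|A_{21}\|_F^2\le(k+1)\|AP^*\|_F^2.$$

The rows $v_i$ of $AP^*$ lie in $U$. By Jensen's inequality,
$$\mathbb E\big[\|Ax\|\mathbf 1[x\in U]\big]\ge\Big(\sum_i\big(\mathbb E\big[|\langle v_i,x\rangle|\mathbf 1[x\in U]\big]\big)^2\Big)^{1/2}\ge\nu\|AP^*\|_F.$$
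On an outlier, the losses of $P$ and $P^*$ differ by at most $\|P-P^*\|_F$. Hence $\mathcal L(P)-\mathcal L(P^*)\ge\Delta\|P-P^*\|_F$.

Apply this to $\bar P$. Since $\widehat P$ is a nearest point of $\mathcal P_k$ to $\bar P$, we have $\|\widehat P-P^*\|_F\le2\|\bar P-P^*\|_F$. ∎

## C. Proofs for Section 5

We use the following form of Le Cam's method.

**Lemma C.1.** Let two distributions on the unit ball have risks $\mathcal L_+$ and $\mathcal L_-$. Suppose the laws of $T$ incomplete i.i.d. observations from them are within total variation $1/2$. Suppose also that there are $P_\pm\in\mathcal K'$ such that the functions $D_\pm(P)=\mathcal L_\pm(P)-\mathcal L_\pm(P_\pm)$ satisfy $D_\pm\ge0$ and $D_++D_-\ge\delta$ on $\mathcal K$. Then $R(\mathcal K,\mathcal K')\ge\delta T/4$.

*Proof.* The two laws of $P^{(t)}$ share mass at least $1/2$, so $\mathbb E_+D_+(P^{(t)})+\mathbb E_-D_-(P^{(t)})\ge\delta/2$. Summing over $t$, one of the distributions forces expected regret at least $\delta T/4$. So does some fixed sequence. ∎

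**Lemma C.2.** Fix $q<1/2$, and put $\Lambda=\log T$, $m=\lceil2\Lambda^3\rceil$ and $\delta_0=T^{-\gamma}/\Lambda^3$. For sufficiently large $T$, there are two distributions of a vector $v\in\mathbb R^m$ with these properties:

1. Both are invariant under permutations and sign changes of coordinates, and $\|v\|^2\le1/2$.
2. The laws of $T$ incomplete observations are within total variation $1/2$.
3. With $\psi(v)=\sqrt{1/2+\|v\|^2}-\|v\|$,
$$\mathbb E_-\|v\|-\mathbb E_+\|v\|\ge\delta_0,\qquad\mathbb E_+\psi-\mathbb E_-\psi\ge\delta_0.$$

*Proof.* Put $a=1-1/\Lambda$ and $\bar q=q+1/\Lambda$, and let
$$\rho=\frac{a(1-\bar q)}{1-a(1-\bar q)},\qquad L=\frac{\log(16T)}{2\rho}=\gamma\Lambda+O(1).$$
Define
$$\Phi(z)=(1-z)\exp\Big(-L\,\frac{1+az}{1-az}\Big)=\sum_{s\ge0}c_sz^s.$$
On $|z|<1/a$ we have $|\Phi|\le3$, so Cauchy's estimate gives $|c_s|\le3a^s$. Also $\sum_sc_s=\Phi(1)=0$. Therefore
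$$\pi_\pm(s)=(1-a)(a^s\pm c_s/6)$$
are probability distributions.

Draw $s\sim\pi_\pm$ and throw $s$ balls independently and uniformly into $m$ bins. If bin $j$ receives $s_j$ balls, set $v_j=\pm\sqrt{s_j/(2m)}$ with an independent uniform sign. Then $\|v\|^2=s/(2m)$. If $s>m$, replace $v$ by zero. This gives property 1.

The replacement has probability $O(e^{-2\Lambda^2})$. By the geometric tail of $\pi_\pm$, it changes the expectations in property 3 by $O(e^{-\Lambda^2})$. These errors are negligible, so we analyze $v$ before replacement.

*Property 2.* Condition on a mask that contains a fraction $q'$ of the $m$ coordinates, where $0<q'\le\bar q$. (An empty mask reveals nothing.) Given the number of visible balls, their positions and the signs have the same law in both cases. The generating function of that number is obtained by substituting $z=1-q'+q'w$.

This substitution turns the geometric distribution $(1-a)a^s$ into $(1-b)b^s$, where
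$$b=\frac{aq'}{1-a(1-q')}\le a,\qquad 1-az=\big(1-a(1-q')\big)(1-bw).$$
For $|w|<1/b$ we have $|z|<1/a$ and $\operatorname{Re}(1-bw)^{-1}\ge1/2$. Hence
$$\operatorname{Re}\frac{1+az}{1-az}\ge\frac1{1-a(1-q')}-1\ge\rho,\qquad\text{so}\qquad|\Phi(z)|\le\frac3{4\sqrt T}.$$

By Cauchy's estimate, the number of visible balls has law $(1-b)b^s(1\pm\varepsilon_s)$ with $|\varepsilon_s|\le1/(8\sqrt T)$. The Kullback–Leibler divergence is at most the $\chi^2$ divergence, which is at most $1/(8T)$. By Pinsker's inequality, $T$ such rounds have total variation at most $1/4$.

By Hoeffding's inequality, some mask has $q'>\bar q$ with probability at most $Te^{-2m/\Lambda^2}\le T^{-3}$. The total variation is therefore at most $1/4+o(1)$.

*Property 3.* We use the identities
$$\sqrt s=\frac1{2\sqrt\pi}\int_0^\infty\frac{1-e^{-\lambda s}}{\lambda^{3/2}}\,d\lambda,\qquad\sqrt{s+m}-\sqrt s=\frac1{2\sqrt\pi}\int_0^\infty\frac{e^{-\lambda s}(1-e^{-\lambda m})}{\lambda^{3/2}}\,d\lambda.$$
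For every $\lambda>0$,
$$(\mathbb E_+-\mathbb E_-)e^{-\lambda s}=\Phi(e^{-\lambda})/(3\Lambda)\ge0.$$
For $\lambda\ge\log\Lambda$, we have $1-e^{-\lambda m}\ge1/2$ and
$$\Phi(e^{-\lambda})\ge\tfrac12e^{-L(1+4/\Lambda)}=\Omega(T^{-\gamma}).$$
Integrate over this range and divide by $\sqrt{2m}$. Both differences in property 3 are $\Omega\big(T^{-\gamma}/(\Lambda^{5/2}\sqrt{\log\Lambda})\big)$, which exceeds $\delta_0$ for large $T$. ∎

**Proof of Theorem 5.1.** Place the vector $v$ of Lemma C.2 in a block of $m\ge k$ coordinates. Let $e_0,\dots,e_k$ be standard basis vectors outside this block. In both constructions below, an observation of $x$ can be simulated from an observation of $v$. The total variation condition of Lemma C.1 therefore holds.

*The convex problem.* Write $\mathbb E_\pm\|v\|/(2m)=\nu\mp\delta$, so that $\delta\ge\delta_0/(4m)$ and $k\nu\le1/2$. Let $x=v$ with probability $1/2$, let $x=e_i$ with probability $\nu$ for each $1\le i\le k$, and let $x=0$ otherwise.

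By symmetry, $\Sigma_\pm=\mathbb E_\pm[xx^\top/\|x\|]$ is diagonal, where the ratio is taken to be zero at $x=0$. It equals $\nu$ on $e_1,\dots,e_k$, equals $\nu\mp\delta$ on the block, and vanishes elsewhere. By Cauchy–Schwarz,
$$\mathcal L_\pm(P)\ge\langle I-P,\Sigma_\pm\rangle.$$
Equality holds for the projection $P_+$ onto $e_1,\dots,e_k$. It also holds for the matrix $P_-\in\mathcal C$ that equals $(k/m)I$ on the block and zero elsewhere.

If $P\in\mathcal C$ has trace $u\in[0,k]$ on the block, then its trace on $e_1,\dots,e_k$ is at most $k-u$. Hence $D_+(P)\ge\delta u$ and $D_-(P)\ge\delta(k-u)$. Lemma C.1 gives
$$R(\mathcal C,\mathcal C)\ge k\delta_0T/(16m).$$

*The exact problem.* Let $\bar\psi=(\mathbb E_+\psi+\mathbb E_-\psi)/2$ and $\omega=1/(4(k+1))$. Draw $j$ uniformly from $\{0,\dots,k\}$, and choose $x$ as follows:

- With probability $1/2$, set $x=e_j$.
- With probability $\omega$, set $x=e_0/\sqrt2+v$ if $j=0$, and $x=\bar\psi e_j$ otherwise.
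- With the remaining probability, set $x=0$.

Let $P_i$ be the projection onto the span of $\{e_j:j\ne i\}$. We claim that for each $P\in\mathcal P_k$, one of the $P_i$ is at least as good under both distributions.

Put $d_j=\ell(P;e_j)$, so that $\sum_jd_j^2\ge1$. Choose $i$ maximizing $d_i$, and let $u=\sum_{j\ne i}d_j$. Then $(d_i+u/2)^2\ge d_i(d_i+u)\ge1$, so $\sum_jd_j\ge1+u/2$. Since the two projections have equal rank,
$$\|P-P_i\|_2=\|(I-P)P_i\|_2\le u.$$
It follows that
$$\mathcal L_\pm(P)-\mathcal L_\pm(P_i)\ge\frac{u}{4(k+1)}-\omega u=0,$$
which proves the claim.

For every $i\ge1$,
$$\mathcal L_\pm(P_0)-\mathcal L_\pm(P_i)=\frac{\omega}{k+1}(\mathbb E_\pm\psi-\bar\psi)=\pm\delta',\qquad\delta'\ge\frac{\delta_0}{8(k+1)^2}.$$
Lemma C.1, with $P_+=P_1$ and $P_-=P_0$, gives $R(\mathcal P_k,\mathcal P_k)\ge\delta'T/4$. ∎

For the last two proofs, define
$$\Theta_m(\chi)=2^{-m}\sum_{s=0}^m(-1)^s\binom ms\chi(s).$$
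For $m\ge2$, summation by parts gives
$$\Theta_m(\chi)=2^{-m}\sum_{s=1}^{m-1}(-1)^{s-1}\binom{m-2}{s-1}\big(\chi(s+1)-2\chi(s)+\chi(s-1)\big). \tag{7}$$
The binomial coefficient is largest at $s=\lfloor m/2\rfloor$, where it is at least $2^{m-2}/m$.

**Proof of Theorem 5.2.** Put $h=\lfloor k/2\rfloor$ and $\varepsilon=\frac14\min\{1,(q^kT)^{-1/2}\}$. Draw $\xi\in\{0,1\}^k$ with probability $2^{-k}(1\pm\varepsilon(-1)^{|\xi|})$, where $|\xi|$ is the Hamming weight. Set
$$v=\frac{\xi-(h/k)\mathbf 1}{2\sqrt k},\qquad\text{so that }\|v\|\le1/2.$$
The two laws agree on every proper subset of the coordinates. The divergence per round is therefore at most $8\varepsilon^2q^k$, and the total variation over $T$ rounds is at most $1/2$.

Let $b_1=\mathbf 1/\sqrt k,b_2,\dots,b_k$ be an orthonormal basis for these $k$ coordinates, and let $b_0$ be another standard basis vector. Put $c_\pm=\mathbb E_\pm|\langle b_1,v\rangle|\le1/2$ and $c=(c_++c_-)/2$.

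By (7), or directly when $k=1$, the function $\chi(s)=|s-h|$ has $|\Theta_k(\chi)|\ge1/(2k)$. Since $\langle b_1,v\rangle=(|\xi|-h)/(2k)$, we get $|c_\pm-c|\ge\varepsilon/(4k^2)$.

Choose $x$ uniformly among $cb_0,v,b_2,\dots,b_k$. For $P\in\mathcal C$ put $d_j=\ell(P;b_j)\ge1-b_j^\top Pb_j$, so that $\sum_jd_j\ge1$. The triangle inequality gives
$$\ell(P;v)\ge|\langle b_1,v\rangle|d_1-\tfrac12\sum_{j\ge2}d_j,$$
and hence
$$(k+1)\mathcal L_\pm(P)\ge cd_0+c_\pm d_1+\tfrac12\sum_{j\ge2}d_j\ge\min\{c,c_\pm\}.$$
The last value is attained by projecting onto all the $b_j$ except $b_0$, or all except $b_1$.

Adding the first inequality for the two signs gives $(k+1)(\mathcal L_++\mathcal L_-)\ge2c$. So Lemma C.1 applies with $\delta=|c_+-c|/(k+1)\ge\varepsilon/(8k^3)$. ∎

**Proof of Theorem 5.3.** Put $c=1-1/(2m)$ and $b=(\tau/c)\sqrt{2/m}$. Draw $\xi\in\{0,1\}^m$ uniformly among strings of even weight in case $+$, and of odd weight in case $-$. Let $v_j=\pm b\xi_j$ with independent uniform signs. Then $\|v\|\le2\tau\le1$. The total variation over $T$ rounds is at most $Tq^m\le1/2$.

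Let $e_0$ be a standard basis vector outside these $m$ coordinates. Set $x=v$ with probability $1/2$, set $x=\tau e_0$ with probability $\alpha$, and set $x=0$ otherwise. We choose $\alpha$ below.

Suppose $P\in\mathcal C$ has trace $u\in[0,1]$ on the coordinates of $v$. Then $\ell(P;e_0)\ge u$. Use $\ell(P;v)\ge v^\top(I-P)v/\|v\|$, and apply Jensen's inequality conditionally on $\|v\|$. This gives
$$\mathcal L_\pm(P)\ge J_\pm(u):=\frac{\alpha\tau^2u^2}{2}+\frac12\mathbb E_\pm\phi_\tau\big((1-u/m)\|v\|\big),$$
with equality for $P=(1-u)\oplus(u/m)I_m\oplus0$. Both functions $J_\pm$ are convex and have 1-Lipschitz derivatives.

Let $\chi(s)=\min\{s,\sqrt{ms/2}\}$. Then
$$\|v\|\,\phi_\tau'(c\|v\|)=cb^2\chi(|\xi|)\le2\tau^2,\qquad J_\pm'(1/2)=\frac{\alpha\tau^2}2-\frac{cb^2}{2m}\mathbb E_\pm\chi(|\xi|).$$
Choose $\alpha$ so that the two derivatives sum to zero. This gives $0\le\alpha\le2/m\le1/2$. Their common magnitude is
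$$\delta=\frac{cb^2}{2m}|\Theta_m(\chi)|\le\frac12.$$

The second differences of $\chi$ vanish for $s<m/2$. At $s=m/2$ the second difference is at most $-1/2$. For $s>m/2$ they are negative, with decreasing magnitudes of at most $1/4$. The nonzero terms of (7) therefore alternate in sign and decrease in magnitude. Comparing the first two gives $|\Theta_m(\chi)|\ge1/(16m)$, so $\delta\ge\tau^2/(16m^3)$.

The sum $J_++J_-$ is minimized at $1/2$, while a step of length $\delta$ from $1/2$ shows that $\min J_\pm\le J_\pm(1/2)-\delta^2/2$. Taking $P_\pm$ to be the risk minimizers, we get $D_++D_-\ge\delta^2$ on $\mathcal C$. Lemma C.1 completes the proof. ∎
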